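# Throughput Optimality of Polynomial Scheduling Fields Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduling field assigns a weight to each queue, and the associated $\mu$-MaxWeight policy selects the control with the smallest weighted drift. A long-term goal has been a necessary and sufficient condition on the field for the policy to stabilize every stabilizable network. We prove that no such condition can be checked by an algorithm. We consider controlled random walks with bounded i.i.d. arrivals and services, any fixed number $m\ge 51$ of queues, and weights $x_ig_i(x)$, where the $g_i$ are homogeneous polynomials of one fixed, very large degree with positive integer coefficients. No algorithm distinguishes the fields that stabilize every stabilizable network from those under which, on some single-hop network of load at most $16/(m-32)$, the backlog grows linearly with positive probability. This gap is optimal up to a constant factor, because every such field stabilizes all single-hop networks of load below $1/m$.

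**1. Introduction.** The MaxWeight policy of Tassiulas and Ephremides [18] stabilizes every network that can be stabilized, without knowledge of the arrival rates. Its delay and cost performance can be poor, and much work has therefore gone into replacing the queue lengths by other weights. Examples are projective cone scheduling [15], Meyn's $h$-MaxWeight [12] and Leonardi's max-scalar policies [9]. All three take the weights from the gradient of a potential. Wunder, Zhou and Kasparick [19] proposed to drop the potential and to design the weight vector directly, as a *scheduling field*. The designer then needs a test that tells whether a proposed field is throughput optimal. Sufficient conditions are stated in [19, 8], and a most general condition is conjectured in [19, Remark 3]. Leonardi [9] names necessary and sufficient conditions as the final objective of this line of research.

We show that there is no such test, even for polynomial weights with positive coefficients on a fixed number $m\ge51$ of queues. Moreover, no algorithm separates the throughput optimal fields from those that guarantee only a fraction $O(1/m)$ of the capacity of single-hop networks. The fraction $1/m$ is guaranteed by every field in the class. Thus, in the worst case, no automatic analysis improves on the trivial guarantee by more than a constant factor.

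The closest earlier results are those of Gamarnik [4] and Gamarnik and Katz [5]. They prove that stability of a *given system* under a priority-type rule is undecidable, by letting the system emulate a counter machine. Here the input is a smooth weight function and contains no network. One side of the reduction must therefore prove stability for all networks at once, and the other side must construct an unstable stochastic network. In this respect the problem resembles the boundedness of all matrix products [1], although our proof is different.

We reduce from Hilbert's tenth problem. Forcing real parameters to be integers by an analytic condition is an idea found in Richardson [14] and in Denef and Lipshitz [3]; we use resonance for this purpose. We also use fluid limits [2, 11], and a Lyapunov function modelled on the one for best-response dynamics in stable games [6].

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Vector inequalities hold componentwise. For $x\in\mathbb R^m_+$ we put $s=\|x\|_1$, and $\mathcal S$ is the simplex $\{s=1\}$. The imaginary unit is $\mathrm i$, and complex coordinates carry the real inner product $\langle u,v\rangle=\operatorname{Re}\bar uv$. Distance on $\mathbb T=\mathbb R/2\pi\mathbb Z$ is written $|\theta-\vartheta|$. The symbol $dx$ denotes an arbitrary vector of $\mathbb R^m$, and $df$ is the derivative of $f$ in direction $dx$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

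**2. System Model.** We use the Controlled Random Walk (CRW) model of [19]. A *network* with $m$ queues evolves by

$$Q(t+1)=[Q(t)+B(t+1)U(t)]^++A(t+1). \tag{2.1}$$

The pairs $(A(t),B(t))\in\mathbb N_0^m\times\mathbb Z^{m\times l}$ are i.i.d. and bounded, with mean $(\alpha,B)$. The control $U(t)$ belongs to $\mathcal U=\{u\in\{0,1\}^l:\mathbf Cu\le\mathbf 1\}$, where $\mathbf C$ is a binary matrix. The *velocity set* is the polytope

$$\mathcal V=\operatorname{conv}\{Bu+\alpha:u\in\mathcal U\}.$$

We call a network *single-hop* if $B(t)\le0$ and $\alpha>0$. Its *load* is the infimum of the numbers $\ell>0$ such that $\alpha\le\ell b$ for some $b\in\operatorname{conv}\{-Bu:u\in\mathcal U\}$.

**2.1. Example.** In a *Bernoulli switch*, queue $i$ receives one packet with probability $\alpha_i$ in each slot. The controller idles or selects one of $l$ modes. In mode $j$, queue $i$ is offered one service with probability $b_{ij}$. All these events are independent, and all probabilities are rational numbers in $(0,1)$. This is a single-hop CRW with $\mathbf C=\mathbf 1^T$ and $B_{ij}=-b_{ij}$. Our unstable networks will be of this form.

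**3. Preliminaries.**

**3.1. Stability.**

DEFINITION 3.1. *A policy is* stable *on a network if, from every initial state,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1<\infty .$$

*It is* explosive *if, from every initial state, $\liminf_t\|Q(t)\|_1/t>0$ with positive probability.*

For an irreducible chain, stability implies positive recurrence with finite mean backlog, and explosiveness implies transience.

We call a network *stabilizable* if $\mathcal V$ contains a vector $v<0$. This covers the condition $0\in\operatorname{int}\mathcal V$ used in [19], as well as all single-hop networks of load below one.

**3.2. Myopic Policies: $\mu$-MaxWeight.** A scheduling field $\mu:\mathbb R_+^m\to\mathbb R^m_+$ defines the policy

$$U(t)\in\operatorname*{arg\,min}_{u\in\mathcal U}\langle\mu(Q(t)),Bu+\alpha\rangle. \tag{3.1}$$

All our results hold for every rule that breaks ties as a function of the state. The field is *throughput optimal* if (3.1) is stable on every stabilizable network with $m$ queues. Multiplying $\mu$ by a positive scalar function does not change the policy.

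DEFINITION 3.2. *A* positive polynomial field *has the form $\mu_i(x)=x_ig_i(x)$, where the $g_i$ are homogeneous polynomials of a common degree, all of whose coefficients are positive integers. A field is* admissible *if it is homogeneous of degree one, is $C^1$ away from the origin, and satisfies $\mu_i(x)=0$ exactly when $x_i=0$.*

A positive polynomial field becomes admissible after division by a power of $s$.

**3.3. Auxiliary Results.** We use three classical theorems.

1. *Nine unknowns* (Matiyasevich; see [7] and [17, Theorem 1.1(i)]). For every recursively enumerable set $\mathcal H\subset\mathbb N_0$ there is an integer polynomial $P$ such that $n\in\mathcal H$ if and only if $P(n,N_1,\dots,N_9)=0$ has a solution in $\mathbb N_0^9$.
2. *Siegel* [16]; see also [10]. The nonzero zeros of a Bessel function $J_\nu$ of rational order are transcendental. Since $J_0(0)=1$, it follows that $J_N(4N)\ne0$ for all $N\in\mathbb N_0$.
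3. *Pólya* [13]. If a homogeneous polynomial is positive on $\mathcal S$, then all coefficients of its product with a sufficiently high power of $x_1+\dots+x_m$ are positive.

**4. Undecidability of Throughput Optimality.**

**4.1. Main Results.**

THEOREM 4.1. *Consider the model of Section 2 with $m\ge51$ queues, and let $\mathcal H\subset\mathbb N_0$ be recursively enumerable. There are positive polynomial fields $\mu^n$, $n\in\mathbb N_0$, all of the same degree and with coefficients that are integer polynomials in $n$, with the following properties.*

1. *If $n\notin\mathcal H$, then $\mu^n$ is throughput optimal.*
2. *If $n\in\mathcal H$, then $\mu^n$ is explosive on some Bernoulli switch with $0\in\operatorname{int}\mathcal V$ and load at most $16/(m-32)$.*

*Proof.* See Appendix D, which builds on Appendices A–C. □

The load in the second part has the smallest possible order.

PROPOSITION 4.2. *Every admissible field is stable on every single-hop network of load below $1/m$.*

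*Proof.* See Appendix A. □

Let the *guaranteed load* $\ell^*(\mu)$ be the supremum of the numbers $\ell\le1$ such that $\mu$ is stable on all single-hop networks of load below $\ell$.

COROLLARY 4.3. *For each $m\ge51$ there is a degree for which the following hold for the positive polynomial fields of that degree.*

1. *Throughput optimality is undecidable.*
2. *No algorithm computes, for every such field, a rational number $\hat\ell$ with*
$$\frac{16}{m-32}\,\ell^*(\mu)<\hat\ell\le\ell^*(\mu).$$

*In contrast, the constant answer $\hat\ell=1/m$ always satisfies $\ell^*(\mu)/m\le\hat\ell\le\ell^*(\mu)$.*

*Proof.* Let $\mathcal H$ be the halting set. The map $n\mapsto\mu^n$ is computable. We have $\ell^*(\mu^n)=1$ for $n\notin\mathcal H$ and $\ell^*(\mu^n)\le16/(m-32)$ for $n\in\mathcal H$. Either algorithm would therefore decide $\mathcal H$. The last claim follows from Proposition 4.2. □

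REMARK 1. Theorem 4.1 of [19], restated as Theorem 1 of [8], asserts throughput optimality under two conditions on $\bar\mu=\mu/\|\mu\|_1$. As $\|x\|\to\infty$, bounded changes of $x$ must have a vanishing effect on $\bar\mu$, and bounded queues must receive vanishing weight. Every positive polynomial field meets both conditions, since $\nabla\bar\mu=O(1/s)$ and $\bar\mu_i=O(x_i/s)$. Hence that assertion is false as stated, at least for $m\ge51$. Its proof relies on approximating an arbitrary field by a multiple of a gradient [19, Lemma A.2].

**4.2. Outline of the Construction.** The central object is the quadratic form

$$q_\mu=\langle d\mu,dx\rangle,\qquad\text{that is,}\qquad q_\mu(x;v)=\langle v,\nabla\mu(x)v\rangle .$$

In the fluid model of any network, the magnitude of the optimal weighted drift decreases at rate $q_\mu(x;\dot x)$.

We first build a reference field whose form is nonnegative and vanishes only along the tangents of one closed curve $\Gamma\subset\mathcal S$. Motion around $\Gamma$ resembles round-robin service in a lightly loaded switch.

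We then add a small term that attaches nine damped oscillators to this motion. Their frequencies $N_j$ are ratios of squared coordinates, so all nonnegative values occur arbitrarily close to $\Gamma$. An oscillator resonates only when its frequency is nearly an integer.

If $P(n,N)=0$ has a solution, simultaneous resonance gives a closed curve along which $q_\mu<0$. We build a switch that makes the backlog spiral outwards along this curve. If there is no solution, a positive scalar multiplier restores nonnegativity of the form everywhere, and this yields stability on all networks.

**5. Policy Design.** A designer might settle for a method that eventually certifies each good field and need not terminate on bad ones. Examples are a search through Lyapunov functions of increasing complexity, or through the formal proofs of a sound, effectively axiomatized theory. Every such method is incomplete.

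COROLLARY 5.1. *Let $m\ge51$. Suppose that an algorithm, which need not terminate, accepts only positive polynomial fields with $\ell^*(\mu)>16/(m-32)$. Then it fails to accept infinitely many throughput optimal positive polynomial fields.*

*Proof.* Otherwise, after adding finitely many fields to the accepted set, we could enumerate the complement of the halting set by Theorem 4.1. □

Testing on a fixed collection of benchmark networks does not give a certificate either.

COROLLARY 5.2. *Let $m\ge51$. For every finite collection of stabilizable networks with $m$ queues, some positive polynomial field is stable on all of them and has $\ell^*(\mu)\le16/(m-32)$.*

*Proof.* See the end of Appendix D. □

Thus a design method that guarantees throughput optimality has to work within a restricted class, such as the gradient fields of [9], and must leave out some throughput optimal fields.

**6. Conclusion.** For positive polynomial scheduling fields on at least 51 queues, throughput optimality admits no algorithmically checkable characterization. The best worst-case factor within which the guaranteed load can be computed is of order $m$. We have not optimized the number 51, and the degree of our fields is very large. We do not know whether the problem is decidable for three queues, or for weights of small degree.

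**Appendix A. Fluid Paths and Proof of Proposition 4.2.**

Let $\mu$ be admissible and let $\mathcal V$ be any compact convex set. Put $\sigma(p)=\max_{v\in\mathcal V}\langle p,-v\rangle$, and call the maximizers *optimal for $p$*. A *fluid path* is a Lipschitz function $x:[0,T]\to\mathbb R^m_+$ such that almost everywhere

$$\dot x=v+\iota,\qquad v\text{ is optimal for }\mu(x),\qquad \iota\ge0,\quad \iota_ix_i=0 . \tag{A.1}$$

Since $\dot x_i=0$ almost everywhere on $\{x_i=0\}$, we have $|\iota_i|\le|v_i|$. We say that $\mu$ *drains* $\mathcal V$ if, for some integer $T$, all fluid paths with $s(0)=1$ have $s(T)<1/2$. The following lemma is standard.

LEMMA A.1.

1. *Let $x^N$ be fluid paths on $[0,T]$ for $(\mu_N,\mathcal V_N)$ that start in $\mathcal S$. If $\mu_N\to\mu$ uniformly on $\mathcal S$ and $\mathcal V_N\to\mathcal V$ in Hausdorff distance, then a subsequence converges uniformly to a fluid path for $(\mu,\mathcal V)$.*
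2. *Fix a network, a compact set $\mathcal K\subset\mathcal S$ and an integer $T$. Let $\mathcal O\subset C([0,T],\mathbb R^m)$ be open and contain all fluid paths that start in $\mathcal K$. For large $N$ and $Q(0)\in N\mathcal K$, the linearly interpolated path $Q(N\cdot)/N$ lies in $\mathcal O$ with probability at least $1-e^{-cN}$.*
3. *If $\mu$ drains the velocity set of a network, then it is stable on that network.*

*Proof.* (1) Pass to a subsequence along which $x^N\to x$ uniformly and the bounded functions $v^N,\iota^N$ converge weakly. Fix $t$ and $\epsilon>0$. For large $N$ and times near $t$, the vector $v^N$ lies within $\epsilon$ of the convex set of velocities optimal for $\mu(x(t))$. At these times $\iota_i^N=0$ if $x_i(t)>0$. Hence (A.1) holds at the Lebesgue points of the weak limits.

(2) An increment of (2.1) is the sum of an optimal velocity, a bounded martingale difference and a bounded nonnegative correction. The correction vanishes on queues above a fixed level. There is an $\epsilon>0$ such that, for large $N$, the scaled path lies in $\mathcal O$ whenever the martingale has norm at most $\epsilon N$ up to time $NT$. Otherwise the argument of (1) would give a fluid path that starts in $\mathcal K$ and lies outside $\mathcal O$. Azuma's inequality finishes the proof.

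(3) By (2) and the boundedness of increments, $\mathbb E\|Q(NT)\|_1^2\le N^2/2$ whenever $N=\|Q(0)\|_1\ge N_0$. Divide time into blocks. A block that starts with backlog $N$ has length $NT$ if $N\ge N_0$, and length one otherwise. The sum of $\|Q\|_1$ over a block is at most $C$ times the conditional expected decrease of $\|Q\|_1^2$ over the block, plus a constant. The first $t$ blocks cover the first $t$ slots. Telescoping gives $\sum_{t'<t}\mathbb E\|Q(t')\|_1\le C\|Q(0)\|_1^2+Ct$. □

*Proof of Proposition 4.2.* There is a $\lambda>m$ such that every optimal $v$ satisfies $\langle\mu(x),\alpha-v\rangle\ge\lambda\langle\mu(x),\alpha\rangle$. If $x\ne0$, some $i$ with $x_i>0$ therefore has $v_i\le(1-\lambda)\alpha_i$. Also $\dot x_j\le\alpha_j$ almost everywhere, for every $j$. Thus $\sum_jx_j/\alpha_j$ decreases at rate at least $\lambda-m$ while it is positive. Apply Lemma A.1(3). □

**Appendix B. Criteria for Stability and Instability.**

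Two smooth curves $p,v:\mathbb T\to\mathbb R^m$ are *matched* if, for some $c>0$ and all $\theta,\vartheta$,

$$\langle p(\theta),v(\theta)\rangle=-1,\qquad\langle p(\vartheta),v(\theta)\rangle\ge-1+c|\theta-\vartheta|^2 . \tag{B.1}$$

Thus the weight $p(\theta)$ strictly prefers $v(\theta)$ to the other velocities on the curve.

LEMMA B.1. *Let $\mu$ be admissible, and let $\gamma$ be a smooth embedding of $\mathbb T$ in the interior of $\mathcal S$. Suppose that $p=\mu\circ\gamma$ is a trigonometric polynomial matched with $\gamma'/\beta$, where $\beta>0$. Suppose also that $q_\mu(x;v)\ge0$ for all $x\in\mathcal S$ and $v\ne0$, with equality only if $x\in\gamma(\mathbb T)$ and $\langle\mathbf 1,v\rangle=0$. Then $\mu$ drains the velocity set of every stabilizable network, and is therefore throughput optimal.*

*Proof.* Along a fluid path put $\pi(t)=\mu(x(t))$ and $\phi(t)=\sigma(\pi(t))$. Both are Lipschitz, and stabilizability gives $\phi\asymp s$.

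Take a time $t$ at which $x\neq0$, (A.1) holds and all derivatives exist. The function $t'\mapsto\phi(t')+\langle\pi(t'),v(t)\rangle$ is nonnegative and vanishes at $t$. Hence $\dot\phi=-\langle\dot\pi,v\rangle$. If $\iota_i>0$, then $\pi_i$ attains its minimum value zero, so $\dot\pi_i=0$. It follows that

$$\dot\phi=-q_\mu(x;\dot x)\le0,\qquad\langle\pi,\dot x\rangle=-\phi . \tag{B.2}$$

Suppose that $s(0)=1$ and $\phi$ is constant on $[0,1]$. By (B.2), $\dot x\ne0$ and $q_\mu(x;\dot x)=0$ almost everywhere. So $s\equiv1$ and $x(t)=\gamma(\theta(t))$, with $\dot\theta=\phi/\beta>0$.

For any two vertices $v,v'$ of $\mathcal V$, the function $\langle p(\theta),v-v'\rangle$ vanishes identically or has finitely many zeros. The optimal face of $\mathcal V$ is therefore constant on some time interval. For almost all $t,t'$ in that interval we get $\langle\pi(t),\dot x(t')\rangle=-\phi$. This contradicts (B.1).

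By Lemma A.1(1), we now have $\phi(1)\le(1-c)\phi(0)$ for all paths with $s(0)=1$. By (B.2), these paths satisfy $s(t)\le C$ at all times. Rescaling space and time gives $\phi(t+C)\le(1-c)\phi(t)$, and the claim follows. □

LEMMA B.2. *Let $\mu$ be admissible and smooth away from the origin. Let $\gamma$ be a smooth closed curve in the interior of $\mathcal S$. Put $p=\mu\circ\gamma$ and $v=f_1\gamma+f_2\gamma'$, where $f_1,f_2$ are smooth and $f_1>0$. Suppose that:*

1. *$p$ and $v$ are matched;*
2. *$q_\mu(\gamma(\theta);\cdot)$ is positive definite on $p(\theta)^\perp$ for every $\theta$;*
3. *a rational vector $\alpha>0$ and a rational number $\lambda>0$ satisfy $v(\theta)<\alpha$ and $\lambda\langle p(\theta),\alpha\rangle<1$ for every $\theta$.*

*Then $\mu$ is explosive on a Bernoulli switch with $0\in\operatorname{int}\mathcal V$ and load at most $1/(1+\lambda)$.*

*Proof.* We construct a convex velocity set for which the cone $\mathcal X=\{t\gamma(\theta):t>0,\ \theta\in\mathbb T\}$ is attracting, and then approximate it by a polytope.

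*Geometry of the cone.* By (B.1), $\langle p',v\rangle=0$ and $\langle p',v'\rangle=-\langle p'',v\rangle<0$. So $p$ and $p'$ are linearly independent. If $p(\vartheta)=tp(\theta)$ with $\vartheta\neq\theta$, then (B.1) gives both $t<1$ and $1/t<1$, which is impossible. Hence $\mu(\mathcal X)$ is an embedded surface with normal spaces $\mathcal N_\theta=\{p(\theta),p'(\theta)\}^\perp$.

The Jacobian $\nabla\mu(\gamma(\theta))$ maps $\gamma,\gamma'$ to $p,p'$, which span $\mathcal N_\theta^\perp$. By condition 2, it maps no nonzero vector of $\mathcal N_\theta$ into $\mathcal N_\theta^\perp$. It is therefore invertible, and

$$\operatorname{span}(\gamma,\gamma')\cap\mathcal N_\theta=\{0\}. \tag{B.3}$$

In a small conic neighbourhood of $\mathcal X$, the function $g(x)=\operatorname{dist}(\mu(x),\mu(\mathcal X))$ thus vanishes exactly on $\mathcal X$.

*The velocity set.* Let $\kappa>0$ be small and rational. Let $\mathcal V_*$ be the convex hull of the tube

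$$\{v(\vartheta)+u:\ \vartheta\in\mathbb T,\ u\in\mathcal N_\vartheta,\ |u|\le\kappa\}$$

and the points $\alpha$, $-\lambda\alpha$ and $\pm\kappa\mathbf e_i$, where the $\mathbf e_i$ are the unit vectors. These extra points have inner product greater than $-1$ with every $p(\theta)$. They are therefore never optimal near $\mu(\mathcal X)$.

Take $x$ near $\mathcal X$, and scale it so that $\mu(x)=p(\theta)+\xi$ with $\xi\in\mathcal N_\theta$ small. For $u\in\mathcal N_\vartheta$ with $|u|\le\kappa$, Taylor's formula gives $\langle p(\theta),u\rangle=O(\kappa|\theta-\vartheta|^2)$. For small $\kappa$ it follows that

$$\langle p(\theta)+\xi,v(\vartheta)+u\rangle\ge-1+\langle\xi,v(\theta)\rangle+\tfrac c2|\theta-\vartheta|^2-C|\xi||\theta-\vartheta|+\langle\xi,u\rangle . \tag{B.4}$$

Suppose that $\xi\ne0$, and put $\hat\xi=\xi/|\xi|$. The choice $\vartheta=\theta$, $u=-\kappa\hat\xi$ has value $-1+\langle\xi,v(\theta)\rangle-\kappa|\xi|$. Comparison with (B.4) shows that each optimal point of the tube has $|\theta-\vartheta|=O(|\xi|)$ and $\langle\hat\xi,u\rangle=-\kappa+O(|\xi|)$. Hence every optimal velocity equals $v(\theta)-\kappa\hat\xi+O(|\xi|^{1/2})$.

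The vector $\nabla\mu(\gamma)v=f_1p+f_2p'$ is orthogonal to $\hat\xi$. Therefore, in a small enough conic neighbourhood of $\mathcal X$, fluid paths satisfy

$$\dot g=\langle\hat\xi,\nabla\mu(x)\dot x\rangle=-\kappa\,q_\mu(\gamma(\theta);\hat\xi)+O(|\xi|^{1/2})\le-c\qquad\text{while }g>0 .$$

A path that starts in $\mathcal S$ close enough to $\mathcal X$ thus reaches $\mathcal X$ in a short time and stays there. On $\mathcal X$, (B.4) with $\xi=0$ gives $\dot x\in v(\theta)+\mathcal N_\theta$. Since $\dot x$ is tangent to $\mathcal X$, (B.3) gives $\dot x=v(\theta)$. In particular, $\dot s=f_1(\theta)\ge c$.

We obtain a closed conic neighbourhood $\mathcal K$ of $\mathcal X$ and an integer $T$ such that all fluid paths starting in $\mathcal K\cap\mathcal S$ satisfy

$$\min_{t\le T}s(t)>\tfrac12,\qquad s(T)>2,\qquad x(T)\in\operatorname{int}\mathcal K . \tag{B.5}$$

*The switch.* Condition (B.5) is open. By Lemma A.1(1), it persists when the tube is replaced by a sufficiently close finite set of rational points. Every generating point $v\neq\alpha$ of the resulting polytope satisfies $v<\alpha$. Give it a mode with mean service vector $\alpha-v$, and let idling provide the velocity $\alpha$.

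Divide all arrival and service rates by a large integer, and multiply $T$ by that integer. The result is a Bernoulli switch. The points $\pm\kappa\mathbf e_i$ give $0\in\operatorname{int}\mathcal V$, and the point $-\lambda\alpha$ gives the bound on the load.

Start in $\mathcal K$ with a large backlog $N_0$. Apply Lemma A.1(2) to successive blocks of lengths $TN_j$, where $N_j$ is the backlog at the start of block $j$. With probability at least $1-\sum_j\exp(-c2^jN_0)>0$, every scaled block satisfies (B.5). On this event block $j$ ends by time $2TN_j$, and the backlog exceeds $N_j/2$ throughout the block. So the backlog grows linearly.

Finally, such a starting state can be reached from any state, through slots with suitable arrivals and no completed service. □

**Appendix C. The Reference Field.**

*Coordinates.* Put $r=\lfloor(m-47)/2\rfloor\ge2$. Write the points of $\mathbb R^{m-1}$ as

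$$z=(w,y,\tilde y,a)\in\mathbb C^r\times\mathbb C^9\times\mathbb C^9\times\mathbb R^{m-2r-37}.$$

The last factor has coordinates $a_0,\dots,a_9$ and possibly one more. Put $\zeta=w_1$, $b_j=1-j/(r+1)$ and $\kappa_j=mb_j^2/(2j)$. Define

$$Mz=\big((-\mathrm i\kappa_jw_j)_j,\ \tilde y,\ -y,\ a\big),\qquad z_0(\theta)=\big((e^{\mathrm ij\theta})_j,0,0,0\big).$$

The linear map $M$ is invertible, and $\langle Mz,z\rangle=|a|^2$. Also

$$\sum_jj\kappa_j=\frac{mr(2r+1)}{12(r+1)}>\frac{mr}8 . \tag{C.1}$$

For a linear isomorphism $X:\mathbb R^{m-1}\to\mathbf 1^\perp$, put $X^*=X(X^TX)^{-1}$. We fix a rational $X$ such that

$$\mathbf 1+X^*Mz_0(\theta)>0,\qquad Xz_0'(\theta)<\mathbf 1\qquad\text{for all }\theta . \tag{C.2}$$

To see that one exists, first define

$$(Xw)_l=-\sum_j\frac{b_j}j\operatorname{Im}\big(w_je^{-2\pi\mathrm ijl/m}\big),$$

and map the other coordinates onto the orthogonal complement of this image in $\mathbf 1^\perp$. Then $X^TX$ multiplies $w_j$ by $\kappa_j/j$. Hence $X^*Mz_0=-Xz_0'$, and the $l$-th entry of this vector is $\sum_jb_j\cos j(\theta-2\pi l/m)$. That entry is at least $-1/2$, because the Fejér kernel is nonnegative. So (C.2) holds, and it persists under a close rational approximation of $X$.

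For a rational $\eta>0$ to be chosen below, we introduce coordinates $(s,z)$ by

$$x=s\big(\tfrac1m\mathbf 1+\eta Xz\big).$$

Let $\gamma_0(\theta)$ be the point with $s=1$ and $z=z_0(\theta)$. Let $\Gamma=\gamma_0(\mathbb T)$ and $\beta=\eta\sum_jj\kappa_j$. Put

$$\Phi=\big(|\zeta|^2-1,\ (w_j-\zeta^j)_{j\ge2},\ \tilde y\big),\qquad D=|\Phi|^2+|y|^2+|a|^2,$$

$$\Sigma=ds^2+|d\Phi|^2+|da|^2+|\Phi|^2|dx|^2 .$$

At $s=1$, the function $D$ vanishes exactly on $\Gamma$. Near $\Gamma$ we put $\theta=\arg\zeta$. There $(s,\theta,y,\Phi,a)$ are coordinates, so

$$|dx|^2\asymp\Sigma+d\theta^2+|dy|^2 . \tag{C.3}$$

From now on, all forms are evaluated at $s=1$, and fields given on $\mathcal S$ are extended with degree one. Put $\Pi=x_1\cdots x_m$.

A map $F:\mathbb R^{m-1}\to\mathbb R^{m-1}$ has the *lift* $\widehat F(x)=s\big(X^*F(z)-\eta\langle z,F(z)\rangle\mathbf 1\big)$. It satisfies

$$\langle\widehat F,x\rangle=0,\qquad\langle\widehat F,dx\rangle=\eta\langle F,dz\rangle,\qquad\langle d\widehat F,dx\rangle=\eta\langle dF,dz\rangle . \tag{C.4}$$

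The first two identities are direct. In the third, the terms containing $ds$ cancel by the first identity and its derivative.

LEMMA C.1. *There is a rational $\eta>0$ such that $\Gamma$ lies in the interior of $\mathcal S$ and, for every integer $k\ge1$, there is an admissible field $\mu^\infty$ with the following properties.*

1. *Each $(\Pi+D^{k+1})\mu_i^\infty/x_i$ agrees on $\mathcal S$ with a polynomial that has rational coefficients and is positive on $\mathcal S$.*
2. *$q_{\mu^\infty}\asymp\Sigma+D^k|dx|^2$ on $\mathcal S$.*
3. *$\langle\mu^\infty,dx\rangle=-\beta\,d\theta+O(\sqrt\Sigma+D^k|dx|)$ near $\Gamma$.*
4. *$p_0=\mu^\infty\circ\gamma_0$ is a trigonometric polynomial matched with $\gamma_0'/\beta$. Moreover, $\langle p_0,\gamma_0\rangle=1$, $\gamma_0'<\eta\mathbf 1$ and $\frac r8\eta\langle p_0,\mathbf 1\rangle<\beta$.*

*Proof.* **Step 1: a field that is linear near $\Gamma$.** We construct its inverse. By (C.2), the curve $\Gamma^*=\{\mathbf 1+X^*Mz_0(\theta)\}$ lies in the open orthant. Consider the norm

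$$G(p)=\sum_i\sqrt{p_i^2+\tau^2|p|^2}.$$

The ratio $G(p)/\|p\|_1$ is $1+O(\tau^2)$ on $\Gamma^*$ and at least $1+\tau/\sqrt m$ on the boundary of the orthant. For small $\tau>0$, there is thus an interval of numbers $t>0$ such that $tG<\|p\|_1$ on $\Gamma^*$ and $tG>\|p\|_1$ at nonzero boundary points. Let $\psi$ be a smooth probability density with compact support in this interval, and set

$$H(p)=\frac1{2m^2}\int\max\{\langle\mathbf 1,p\rangle,tG(p)\}^2\,\psi(t)\,dt .$$

This function is convex and homogeneous of degree two. It is smooth away from the origin, being $G^2$ times a smooth function of $\langle\mathbf 1,p\rangle/G$.

Near $\Gamma^*$ it equals $\langle\mathbf 1,p\rangle^2/(2m^2)$. Near the boundary it is a constant multiple of $G^2$. The Hessian of $G^2$ is positive definite, because $G$ is a sum of inner-product norms. Each $\partial_iH/p_i$ is smooth and positive on $\mathcal S$.

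Let $\chi$ be a smooth cutoff of degree zero that vanishes near the boundary and equals one near the set where $\nabla^2H$ is singular. That set contains $\Gamma^*$. Put

$$\Xi(p)=\nabla H(p)+\eta\chi(p)\,XM^{-1}X^Tp .$$

For small $\eta$, each $\Xi_i/p_i$ is smooth and positive, and the quadratic form of $\nabla\Xi$ is positive definite outside the interior of $\{\chi=1\}$.

Inside that set, $\nabla\Xi=\nabla^2H+\eta XM^{-1}X^T$, and both terms have nonnegative quadratic forms. A kernel vector $v$ must satisfy $\nabla^2Hv=0$ and then $X^Tv=0$. So $v=t\mathbf 1$, and $0=\langle p,\nabla^2Hv\rangle=t\langle\nabla H,\mathbf 1\rangle$ forces $t=0$.

Thus $\Xi$ is a local diffeomorphism. Its extension across the boundary preserves the sign of each coordinate. It therefore induces a local homeomorphism of the compact, simply connected set $\mathcal S$ into itself, which must be a homeomorphism.

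The field $\mu^{(1)}=\Xi^{-1}$ is admissible, and each $\mu_i^{(1)}/x_i$ is smooth and positive. Its form $q_{\mu^{(1)}}$ is nonnegative, and positive definite near the boundary. The curve $\Gamma=\Xi(\Gamma^*)$ lies in the interior of $\mathcal S$. Near $\Gamma$ we have $\mu^{(1)}=s(\mathbf 1+X^*Mz)$, and hence

$$q_{\mu^{(1)}}=ds^2+\eta|da+a\,ds|^2, \tag{C.5}$$

$$\langle\mu^{(1)},dx\rangle=ds+\eta\langle Mz,dz+z\,ds\rangle=-\beta\,d\theta+O(\sqrt\Sigma). \tag{C.6}$$

The last step uses $w_j=e^{\mathrm ij\theta}+O(|\Phi|)$, $dw_j=\mathrm ije^{\mathrm ij\theta}d\theta+O(\sqrt\Sigma)$ and $|\tilde y||dy|=O(\sqrt\Sigma)$. Furthermore,

$$\langle\mu^{(1)}(\gamma_0(\vartheta)),\gamma_0'(\theta)\rangle=-\eta\sum_jj\kappa_j\cos j(\theta-\vartheta).$$

Together with (C.1) and (C.2), this proves property 4 for $\mu^{(1)}$.

**Step 2: positivity in the other directions.** Put $R=|\zeta|^2$. Define $F_1$ by its components

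$$(F_1)_\zeta=\sum_{j=2}^rj^2R^{j-1}\zeta,\qquad(F_1)_{w_j}=w_j-2\zeta^j\quad(j\ge2),$$

$$(F_1)_y=0,\qquad(F_1)_{\tilde y}=\tilde y,\qquad(F_1)_a=a .$$

Using $|d(\zeta^j)|^2=j^2R^{j-1}|d\zeta|^2$, we find

$$\langle dF_1,dz\rangle=\sum_{j\ge2}\Big(|d(w_j-\zeta^j)|^2+\tfrac12j^2(j-1)R^{j-2}(dR)^2\Big)+|d\tilde y|^2+|da|^2 .$$

On $\mathcal S$ this is comparable to $|d\Phi|^2+|da|^2$.

Let $Z=|\Phi|^2+D^k$. Let $F_2$ have $\zeta$-component $Z\zeta$, $y$-component $Zy$, and no other components. Since

$$dZ=2kD^{k-1}\langle y,dy\rangle+O\big(\sqrt Z(|d\Phi|+|da|)\big),$$

we obtain

$$\begin{aligned}\langle dF_2,dz\rangle&=Z(|d\zeta|^2+|dy|^2)+dZ\,\big(\tfrac12dR+\langle y,dy\rangle\big)\\&=Z(|d\zeta|^2+|dy|^2)+2kD^{k-1}\langle y,dy\rangle^2+O\big(\sqrt Z(|d\Phi|+|da|)|dz|\big).\end{aligned}$$

On $\mathcal S$ we have $|dz|^2\asymp|d\zeta|^2+|dy|^2+|d\Phi|^2+|da|^2$. Put $F=F_1+\epsilon_1F_2$ with a small rational $\epsilon_1>0$. Young's inequality then gives

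$$\langle dF,dz\rangle\asymp|d\Phi|^2+|da|^2+Z|dz|^2 . \tag{C.7}$$

Since $\langle\zeta^j,d(\zeta^j)\rangle=\frac12d(R^j)$, we also have

$$\langle F,dz\rangle=O(\sqrt\Sigma+D^k|dx|). \tag{C.8}$$

Let $\chi_1$ be a smooth cutoff that vanishes near the boundary of $\mathcal S$ and equals one near the set where $q_{\mu^{(1)}}$ is degenerate. Put $\mu^{(2)}=\mu^{(1)}+\epsilon_2\chi_1\widehat F$ with a small rational $\epsilon_2>0$. Each $\mu_i^{(2)}/x_i$ remains positive, and the form remains positive definite outside the interior of $\{\chi_1=1\}$.

Inside that set, the form is a sum of two nonnegative terms. Off $\Gamma$, the second term vanishes only for $dx$ parallel to $x$, and $q_{\mu^{(1)}}(x;x)=\langle\mu^{(1)},x\rangle>0$. So $q_{\mu^{(2)}}$ is positive definite off $\Gamma$. With (C.5) and (C.7), this proves property 2 for $\mu^{(2)}$.

Property 3 follows from (C.6) and (C.8). For property 4, note that $\langle F(z_0(\vartheta)),z_0'(\theta)\rangle$ and its $\vartheta$-derivative vanish at $\vartheta=\theta$, by (C.8) and (C.7). The added term in (B.1) is therefore $O(\epsilon_2|\theta-\vartheta|^2)$. In view of (C.4), property 4 persists for small $\epsilon_2$.

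**Step 3: rational approximation.** On $\mathcal S$ put

$$\chi_0=\frac\Pi{\Pi+D^{k+1}},\qquad\mu^{\rm loc}=\mathbf 1+X^*Mz+\epsilon_2\widehat F .$$

The denominator of $\chi_0$ is positive on $\mathcal S$. The field $\mu^{\rm loc}$ is polynomial with rational coefficients, and it equals $\mu^{(2)}$ near $\Gamma$. Consequently

$$\mu_i^{(2)}=\chi_0\mu_i^{\rm loc}+x_iD^{k+1}h_i,$$

where each $h_i$ is smooth on all of $\mathcal S$.

Define $\mu^\infty$ by replacing each $h_i$ with a polynomial with rational coefficients that is $\epsilon$-close to it in $C^1$. The field and its derivative change by $O(\epsilon D^k)$. For small $\epsilon$, properties 2–4 persist and property 1 holds. □

**Appendix D. Proof of Theorem 4.1.**

Take $P$ for $\mathcal H$ as in Section 3.3, and let $d_P\ge1$ bound its degree. Let $h_0$ be a large integer, which will be chosen last and independently of $n$. Define

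$$\varrho=\frac{a_0^2}{h_0(n+1)},\qquad N_j=\frac{a_j^2}\varrho\quad(1\le j\le9),\qquad\delta=\varrho^{d_P+9}.$$

On $\mathcal S$ we have $\varrho=O(1/h_0)$ and $d\varrho=O(|da|)$, while $n$ and $N_j$ are $O(1/\varrho)$. We compute where $\varrho>0$; the resulting inequalities extend to $\varrho=0$ by continuity. In Steps 1–3, implied constants are independent of $n$ and $h_0$.

**Step 1: the oscillators.** Put

$$b=2+\cos\theta,\qquad\omega=1-4\cos\theta,\qquad\Lambda=-7\sin\theta-\sin2\theta,$$

so that $\Lambda'=b\omega$. Define

$$V_j=(\mathrm iN_j\omega-\delta)y_j+\varrho\delta,\qquad E_j=dy_j-V_j\,d\theta,$$

$$W=\varrho^{19}+4P(n,N)^2-\prod_{j=1}^9|y_j|^2,\qquad\Omega=b|E|^2+\tfrac14\delta^2W\,d\theta^2 .$$

We realize the form $\Omega$ by a field. Let

$$S_1=\sum_j\Big((b\delta-\tfrac12b')|y_j|^2-2b\varrho\delta\operatorname{Re}y_j\Big),\qquad S_2=b|V|^2+\tfrac14\delta^2W-\partial_\theta S_1 .$$

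Let $F_3$ have the components

$$(F_3)_\zeta=(S_2+\mathrm iS_1)\zeta,\qquad(F_3)_{y_j}=(b-2\mathrm iN_j\Lambda)y_j,$$

and no others. In $F_3$ we replace $\cos\theta$ and $\sin\theta$ by $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$. Then $F_3$ is a polynomial in $z,n,\varrho,1/\varrho$ with rational coefficients.

When $\Phi=0$, $d\Phi=0$ and $da=0$, we have $d\zeta=\mathrm i\zeta\,d\theta$, and so

$$\langle dF_3,dz\rangle=dS_1\,d\theta+S_2\,d\theta^2+b|dy|^2+\sum_j\langle(b'-2\mathrm iN_jb\omega)y_j,dy_j\rangle\,d\theta=\Omega . \tag{D.1}$$

For fixed $a$, the equation $y_j'=V_j$ has a periodic solution $Y_j$. With $\Theta(\theta)=\theta-4\sin\theta$, it is

$$Y_j(\theta)=\frac{\varrho\delta}{1-e^{2\pi(\mathrm iN_j-\delta)}}\int_0^{2\pi}e^{\mathrm iN_j(\Theta(\theta)-\Theta(\theta-t))-\delta t}\,dt . \tag{D.2}$$

This formula gives

$$|Y_j|\le\frac{C\varrho\delta}{\delta+\operatorname{dist}(N_j,\mathbb Z)} . \tag{D.3}$$

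If $N_j\in\mathbb N_0$ is fixed and $\varrho\to0$, then Bessel's integral and Siegel's theorem give, uniformly in $\theta$,

$$|Y_j(\theta)|/\varrho\to|J_{N_j}(4N_j)|>0 . \tag{D.4}$$

**Step 2: definition of the fields.** The functions $F_3,V,W,Y$ and their derivatives up to order two are bounded by powers of $1/\varrho$, with exponents that depend only on $P$. For expressions involving $\theta$, this holds where $\zeta$ is bounded away from zero. For $Y$ it follows from (D.2), whose denominator has modulus at least $c\delta$.

Fix an integer $L\ge2d_P+39$ such that these quantities, and the finitely many products of them and $1/\varrho$ that occur below, are $O(\varrho^{-L})$. We also take $L$ to exceed the total degree of $F_3$ in $n$ and $1/\varrho$. Put

$$K=3L+1,\qquad k=K+L .$$

Take $\mu^\infty$ and $\chi_0$ from Lemma C.1 and its proof, for this $k$. Define

$$\mu^n=\mu^\infty+\chi_0\,\widehat{\varrho^KF_3}. \tag{D.5}$$

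Then $\mu^n-\mu^\infty$ and its derivative are $O(\varrho^{K-L})$ on $\mathcal S$.

We check that (D.5) defines the same policy as a positive polynomial field. On $\mathcal S$, the functions $(\Pi+D^{k+1})\mu_i^n/x_i$ are polynomials whose degree is bounded independently of $n$. Homogenize them to a common degree using $s$. Their coefficients are polynomials in $n$ and $1/(n+1)$ over $\mathbb Q$. They differ from the coefficients for $\mu^\infty$ by $O(1/h_0)$, uniformly in $n$.

By Pólya's theorem, multiplication by a fixed power of $s$ makes all coefficients for $\mu^\infty$ positive. For large $h_0$, the same then holds for every $\mu^n$. Multiplying by a fixed integer and a fixed power of $n+1$ gives the polynomial fields of the theorem. This argument also shows that (D.5) is admissible, and we continue to work with that normalization.

Fix a small neighbourhood $\mathcal D=\{D\le D_0\}$ of $\Gamma$, with $D_0\le1/4$, on which (C.3) and property 3 of Lemma C.1 hold. By (D.1) and the mean value theorem in the coordinate $\Phi$,

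$$\langle d(\varrho^KF_3),dz\rangle=\varrho^K\Omega+O(\varrho^{K-L}\sqrt\Sigma\,|dx|)\qquad\text{on }\mathcal D .$$

Both $1-\chi_0$ and its derivative are $O(D^k)$. Put

$$\mathcal E=\sqrt\Sigma+(D^k+\varrho^{K-L})|dx|,\qquad\mathcal M=\Sigma+(D^k+\varrho^{K+L})|dx|^2 .$$

Since $2K-2L-1=K+L$, Young's inequality gives

$$\varrho^{K-L}\mathcal E\,|dx|=O(\sqrt\varrho\,\mathcal M). \tag{D.6}$$

Using (C.4), we conclude that on $\mathcal D$

$$q_{\mu^n}=q_{\mu^\infty}+\eta\varrho^K\Omega+O(\sqrt\varrho\,\mathcal M),\qquad\langle\mu^n,dx\rangle=-\beta\,d\theta+O(\mathcal E). \tag{D.7}$$

**Step 3: the case $n\notin\mathcal H$.** Put $\Delta=y-Y$. We claim that, for large $h_0$,

$$W+2|\Delta|^2\ge\tfrac12\varrho^{19}\qquad\text{on }\mathcal D . \tag{D.8}$$

Suppose first that every $N_j$ is within $\varrho^{d_P}$ of an integer. The nearest integer point lies in $\mathbb N_0^9$, and there $|P|\ge1$. The gradient of $P$ is $O(\varrho^{1-d_P})$ in the relevant range. Hence $|P(n,N)|\ge1/2$, and (D.8) follows from $|y|\le1$.

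Otherwise (D.3) gives $|Y_j|=O(\varrho^{10})$ for some $j$. Then

$$\prod_i|y_i|^2\le|y_j|^2\le2|\Delta|^2+O(\varrho^{20}),$$

and (D.8) follows again.

We now rescale the field. Let $\chi_2$ be a fixed smooth cutoff that equals one near $\mathcal D$ and vanishes near $\{\zeta=0\}$. Put

$$\Psi=\frac\eta{2\beta}\chi_2\,\varrho^K\delta|\Delta|^2,\qquad\nu=e^\Psi\mu^n,$$

where $\Psi$ has degree zero and is set to zero at $\varrho=0$. Both $\Psi$ and its derivative are $O(\varrho^{K-L})$, so $\Psi$ is $C^1$. The field $\nu$ is admissible and defines the same policy as $\mu^n$. Its form is

$$q_\nu=e^\Psi\big(q_{\mu^n}+d\Psi\,\langle\mu^n,dx\rangle\big).$$

On $\mathcal D$ we have $d\Delta_j=E_j+(\mathrm iN_j\omega-\delta)\Delta_j\,d\theta-\partial_aY_j\,da$. Therefore

$$d\Psi=\frac\eta\beta\varrho^K\big(\delta\langle\Delta,E\rangle-\delta^2|\Delta|^2d\theta\big)+O(\varrho^{K-L}|da|).$$

By (D.6) and (D.7),

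$$e^{-\Psi}q_\nu=q_{\mu^\infty}+\eta\varrho^K\Big[\Omega-\delta\langle\Delta,E\rangle\,d\theta+\delta^2|\Delta|^2d\theta^2\Big]+O(\sqrt\varrho\,\mathcal M).$$

Since $b\ge1$, the bracket is at least

$$\tfrac12|E|^2+\tfrac14\delta^2(W+2|\Delta|^2)\,d\theta^2\ \ge\ \tfrac12|E|^2+\tfrac18\varrho^{2d_P+37}d\theta^2\ \ge\ c\varrho^L(d\theta^2+|dy|^2).$$

Here we used (D.8) and $|dy|\le|E|+C|d\theta|/\varrho$. Property 2 of Lemma C.1 and (C.3) now give

$$e^{-\Psi}q_\nu\ge(c-C\sqrt\varrho)\mathcal M\ge\tfrac c2\mathcal M\qquad\text{on }\mathcal D,$$

provided that $h_0$ is large.

Outside $\mathcal D$, the form $q_{\mu^\infty}$ is uniformly positive definite. As $h_0\to\infty$, we have $\nu\to\mu^\infty$ in $C^1$, uniformly in $n$. We can thus fix $h_0$ so that $q_\nu\ge c(ds^2+D^k|dx|^2)$ on all of $\mathcal S$.

Finally, $\nu=\mu^\infty$ on $\Gamma$. Lemma B.1 applies to $\nu$ and $\gamma_0$, so $\mu^n$ is throughput optimal.

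**Step 4: the case $n\in\mathcal H$.** Fix $N\in\mathbb N_0^9$ with $P(n,N)=0$. Constants may now depend on $n$, $N$ and $h_0$. For small $\varrho>0$, define a closed curve $\gamma(\theta)$ by

$$s=1,\quad\Phi=0,\quad\zeta=e^{\mathrm i\theta},\quad y=Y(\theta),\quad a_0=\sqrt{h_0(n+1)\varrho},\quad a_j=\sqrt{N_j\varrho}.$$

Any remaining coordinate of $a$ is zero. By (D.3) and the differential equation, every $\theta$-derivative of $Y$ is $O(\varrho)$. Hence $D=O(\varrho)$ on the curve. As $\varrho\to0$, the curves $\gamma$ and $p=\mu^n\circ\gamma$ converge to $\gamma_0$ and $p_0$ with all derivatives. We verify the hypotheses of Lemma B.2.

For $dx=\gamma'$ we have $\Sigma=0$, $E=0$ and $d\theta=1$. By (D.4), $W\le-c\varrho^{18}$ for small $\varrho$. Thus (D.7) gives

$$\langle p',\gamma'\rangle=q_{\mu^n}(\gamma;\gamma')\le-c\varrho^{K+2d_P+36}+O(\varrho^{K+L})<0 . \tag{D.9}$$

Determine $v=f_1\gamma+f_2\gamma'$ by the equations $\langle p,v\rangle=-1$ and $\langle p',v\rangle=0$. By property 4 of Lemma C.1, the matrix of this system satisfies

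$$\begin{pmatrix}\langle p,\gamma\rangle&\langle p,\gamma'\rangle\\ \langle p',\gamma\rangle&\langle p',\gamma'\rangle\end{pmatrix}\longrightarrow\begin{pmatrix}1&-\beta\\ \beta&0\end{pmatrix}.$$

Hence $f_2\to1/\beta$ and $v\to\gamma_0'/\beta$, with all derivatives. By (D.9),

$$f_1=-f_2\,\langle p',\gamma'\rangle/\langle p',\gamma\rangle>0 .$$

The function $1+\langle p(\vartheta),v(\theta)\rangle$ and its $\vartheta$-derivative vanish at $\vartheta=\theta$. It converges in $C^2$ to a function bounded below by $c|\theta-\vartheta|^2$. So $p$ and $v$ are matched for small $\varrho$, which is condition 1.

For condition 2, suppose that $\langle p,dx\rangle=0$. Then $d\theta=O(\mathcal E)$ by (D.7). For small $\varrho$, (C.3) therefore gives $|dx|^2=O(\Sigma+|dy|^2)$. Also $\Omega\ge|dy|^2-C\varrho^{-L}|d\theta||dx|$. By (D.6) and (D.7),

$$q_{\mu^n}\ge c(\Sigma+D^k|dx|^2)+\eta\varrho^K|dy|^2-C\sqrt\varrho\,\mathcal M\ge c'\mathcal M$$

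with $c'>0$. This is positive for $dx\ne0$.

For condition 3, take $\alpha=(\eta/\beta)\mathbf 1$ and $\lambda=r/8$. The required strict inequalities hold in the limit by property 4 of Lemma C.1, and hence for small $\varrho$.

Lemma B.2 now provides a Bernoulli switch on which $\mu^n$ is explosive. Since $r\ge(m-48)/2$, its load is at most

$$\frac1{1+r/8}\le\frac{16}{m-32}.$$

This proves Theorem 4.1. □

*Proof of Corollary 5.2.* Carry out the construction with $\mathcal H=\mathbb N_0$, so that every $\mu^n$ has guaranteed load at most $16/(m-32)$. By Lemmas B.1 and C.1, $\mu^\infty$ drains each of the given velocity sets. By (D.5), $\mu^n\to\mu^\infty$ uniformly on $\mathcal S$ as $n\to\infty$. Lemma A.1(1) shows that $\mu^n$ drains all of these sets for large $n$. Stability follows from Lemma A.1(3). □

**References**

[1] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000).

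[2] J. G. Dai, *On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models*, Ann. Appl. Probab., 5 (1995).

[3] J. Denef and L. Lipshitz, *Power series solutions of algebraic differential equations*, Math. Ann., 267 (1984).

[4] D. Gamarnik, *On deciding stability of constrained homogeneous random walks and queueing systems*, Math. Oper. Res., 27 (2002).

[5] D. Gamarnik and D. Katz, *On deciding stability of multiclass queueing networks under buffer priority scheduling policies*, Ann. Appl. Probab., 19 (2009).

[6] J. Hofbauer and W. H. Sandholm, *Stable games and their dynamics*, J. Econom. Theory, 144 (2009).

[7] J. P. Jones, *Universal Diophantine equation*, J. Symbolic Logic, 47 (1982).

[8] M. Kasparick and G. Wunder, *Stable wireless network control under service constraints*, arXiv:1701.04201.

[9] E. Leonardi, *Throughput optimal scheduling policies in networks of constrained queues*, arXiv:1304.2554.

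[10] L. Lorch and M. E. Muldoon, *Transcendentality of zeros of higher derivatives of functions involving Bessel functions*, Internat. J. Math. Math. Sci., 18 (1995).

[11] S. P. Meyn, *Transience of multiclass queueing networks via fluid limit models*, Ann. Appl. Probab., 5 (1995).

[12] S. P. Meyn, *Stability and asymptotic optimality of generalized MaxWeight policies*, SIAM J. Control Optim., 47 (2009).

[13] G. Pólya, *Über positive Darstellung von Polynomen*, Vierteljschr. Naturforsch. Ges. Zürich, 73 (1928).

[14] D. Richardson, *Some undecidable problems involving elementary functions of a real variable*, J. Symbolic Logic, 33 (1968).

[15] K. Ross and N. Bambos, *Projective cone scheduling (PCS) algorithms for packet switches of maximal throughput*, IEEE/ACM Trans. Netw., 17 (2009).

[16] C. L. Siegel, *Über einige Anwendungen diophantischer Approximationen*, Abh. Preuss. Akad. Wiss., Phys.-Math. Kl. (1929).

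[17] Z.-W. Sun, *Further results on Hilbert's tenth problem*, arXiv:1704.03504.

[18] L. Tassiulas and A. Ephremides, *Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks*, IEEE Trans. Automat. Control, 37 (1992).

[19] G. Wunder, C. Zhou and M. Kasparick, *Stability and cost optimization in controlled random walks using scheduling fields*, arXiv:1301.1917.
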